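# The Cost of Certifying Global Optimality in Nonconvex Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the global optimality of a solution to least squares with a concave group penalty can be proved from the data. We consider a Gaussian design with $n$ observations and $m\ge n$ groups of common size at most $\log m$. Proofs are measured by their order in a sum-of-squares hierarchy that allows arbitrary functions of each group. Let $s$ groups be active with smallest norm $\beta$, let $\sigma$ be the noise level, and put $s_\beta=s+\sigma^2/\beta^2$. The oracle estimator minimizes a suitably tuned group MCP objective once $n\gtrsim s_\beta\log m$, and we give a certificate of order two once $n\gtrsim s_\beta^2\log m$. Our main result is that the square is necessary. If $m\ge n^{Cr^2}$, the signal norm is at most $n\sigma$, and $s_\beta\log m\lesssim n\lesssim r^{-2}s_\beta^2\log m$, then no concave penalty has a certificate of order $r$ for the oracle estimator. We also treat every polynomial dimension $m\ge n^{1+\varepsilon}$, under standard tuning, $s\log m\lesssim n$, and a subpolynomial signal-to-noise ratio. There, each fixed order certifies only a vanishing fraction of the optimal value, and branch and bound for best group subset selection needs $e^{\Omega(n)}$ nodes. The lower bounds concern this hierarchy and use no complexity conjecture.

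**Keywords:** Group sparsity, Nonconvex programming, Global optimality, Sum of squares, Branch and bound

## 1 Introduction

Regularization is the standard way to select a few groups of features from a large collection. Group LASSO [25] is convex but shrinks large coefficients. Concave penalties such as SCAD [6] and MCP [26] remove this bias and give up convexity. Their statistical theory is well developed. Under sparse eigenvalue conditions, the global minimizer can coincide with the oracle estimator, which is least squares on the true support [27]. Related conditions let efficient algorithms reach that estimator [8, 17].

These conditions hold with high probability for random designs, but no efficient way to verify them is known at the sparsity levels that are needed. A user who has computed a solution therefore has no proof that it is optimal. Ke, Shin, Lou and Ahn [12] give a checkable condition for a general group formulation: every stationary solution is optimal if the strong convexity of the loss exceeds the concavity of the penalty [12, Theorem 2]. This condition cannot hold for a nonconvex penalty when features outnumber observations. In that case one turns to mixed-integer programming [4, 11, 16] and to stronger relaxations [1]. Solvers often find the optimum early and spend most of their time proving it [4]. Exact relaxations are known when a sufficiently large ridge term is added [20], but that term brings back shrinkage.

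We determine when such proofs exist within the sum-of-squares hierarchy [15]. The closest earlier results concern the restricted isometry property. Certifying it beyond sparsity $\sqrt n$ is hard under planted subgraph assumptions [24] and according to the low-degree heuristic [5]. Unconditional sum-of-squares lower bounds are known for large sparse eigenvalues [21] and for dense Boolean problems [9, 14]. None of these results settles our question, since a proof of optimality need not pass through restricted isometry. We have to show that the hierarchy cannot rule out an almost exact fit by very few columns.

Our contributions are the following. All of them concern Gaussian designs.

(1) We give an explicit certificate of order two when $n\gtrsim s_\beta^2\log m$ (Theorem 3).

(2) For $m\ge n^{Cr^2}$ and signal norm at most $n\sigma$, we show that this sample size is necessary at order $r$, up to a factor $O(r^2)$. The bound holds for all concave penalties at once, including data-dependent ones (Theorem 8). In the ultrahigh-dimensional regime of [7], the order may grow as a power of $n$.

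(3) In every polynomial dimension $m\ge n^{1+\varepsilon}$, with standard tuning and a subpolynomial signal-to-noise ratio, we show that the relative gap at each fixed order tends to one (Theorem 9). Branching on group indicators needs exponentially many nodes to close it (Corollary 10).

Section 2 defines the model and the certificates. Section 3 proves the positive result. Section 4 contains the two constructions behind the lower bounds, and Section 5 applies them. Section 6 concludes.

## 2 The Framework

Split $\mathbf x\in\mathbb R^d$ into $m$ non-overlapping groups $\mathbf x_k\in\mathbb R^B$, and let $A_k$ be the corresponding columns of $A\in\mathbb R^{n\times d}$. We study

$$\min_{\mathbf x}\ F(\mathbf x)\triangleq\underbrace{\tfrac12\|A\mathbf x-\mathbf b\|^2}_{L(\mathbf x)}+\underbrace{\sum_{k=1}^m p(\|\mathbf x_k\|)}_{P(\mathbf x)}. \tag{1}$$

This is the least squares case of [12] with equal group sizes and the weights absorbed into $p$. Unmarked norms are Euclidean or operator norms, and $\|\mathbf h\|_{2,1}=\sum_k\|\mathbf h_k\|$. We use three assumptions on the penalty.

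(P1). $p$ is concave and non-decreasing on $[0,\infty)$ with $p(0)=0$. A jump at zero is allowed.

(P2). $p(t)=\lambda^2p_0(t/\lambda)$, where $p_0\not\equiv0$ is fixed, satisfies (P1), and is $O(t^q)$ at infinity for some $q\in(0,1)$.

(P3). (P2) holds and $p_0$ is eventually constant.

SCAD, MCP, capped $\ell_1$ and $\ell_0$ satisfy (P3). The $\ell_{1/2}$, transformed $\ell_1$ and logarithmic penalties satisfy (P2) when their shape parameters scale with $\lambda$. The data model is as follows.

(A1). The entries of $A$ are independent $\mathcal N(0,1/n)$, and $\mathbf b=A\mathbf x^*+\mathbf e$ with independent noise $\mathbf e\sim\mathcal N(0,\sigma^2I/n)$, $\sigma>0$. The fixed vector $\mathbf x^*$ has $s\ge1$ nonzero groups, the smallest of norm $\beta$. Moreover $m\ge n$ and $B\le\log m$.

Let $\mathbf x^o$ be the oracle estimator and $\vartheta\triangleq\sqrt{\log m/n}$. We write whp for probability tending to one as $n\to\infty$. The letters $c$ and $C$ denote small and large positive constants. Under (A1) and $s\vartheta^2\le c$, the following hold whp.

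(E1). The coherence $\mu_A\triangleq\max_{k,l}\|A_k^TA_l-1_{k=l}I\|$ is at most $C\vartheta$.

(E2). $\|A\mathbf h\|^2\ge\alpha_0\|\mathbf h\|^2-C\vartheta^2\|\mathbf h\|_{2,1}^2$ for all $\mathbf h$, with an absolute constant $\alpha_0>0$.

(E3). $0.9\sigma\le\|\mathbf b-A\mathbf x^o\|\le\|\mathbf e\|\le1.1\sigma$ and $\|\mathbf b\|\le2(\|\mathbf x^*\|+\sigma)$. For every $k$, the norms of $A_k^T\mathbf e$, $A_k^T(\mathbf b-A\mathbf x^o)$ and $\mathbf x^o_k-\mathbf x^*_k$ are at most $C\sigma\vartheta$.

Here (E2) is [19, Proposition 1]. The other two follow from Gaussian tail bounds and a union bound.

**Definition 1.** *Let $\Sigma_r$ be the set of finite sums of squares $q^2$, where each $q$ is a finite sum of functions that depend on at most $r$ groups. A certificate of order $r$ for the bound $\min F\ge\gamma$ is an identity*

$$F-\gamma=Q_0+(\gamma-P)\,Q_1,\qquad Q_0,Q_1\in\Sigma_r. \tag{2}$$

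*We denote by $F_r$ the supremum of all $\gamma$ that have such a certificate.*

If $F(\mathbf x)<\gamma$, then $P(\mathbf x)<\gamma$ and the two sides of (2) contradict each other. Hence $F_r\le\min F$.

No regularity or size restriction is placed on the functions in Definition 1. Group norms and indicators are allowed, and a multiplier $g(\mathbf x_k)\ge0$ is absorbed by writing $gq^2=(\sqrt g\,q)^2$. Thus (2) includes the Lasserre certificates of formulations with groupwise auxiliary variables and constraints. For least squares, the proof of [12, Theorem 2] is a certificate of order one.

Our lower bounds use the following dual object.

**Definition 2.** *Choose disjoint sets of groups $V_1,\dots,V_K$, called sections, with union $V$. Let $\mathcal Z$ consist of all $\mathbf z\in\{0,1\}^V$ with at most one nonzero entry per section. Put $\mathbf x(\mathbf z)=\sum_{a\in V}z_a\mathbf u_a$, where $\mathbf u_a$ is supported on group $a$ and has norm $t$. A pseudo-solution of order $r$, sparsity $K$ and amplitude $t$ is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2r$ on $\mathcal Z$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le r$.*

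Call $U\subset V$ *admissible* if it meets each section at most once. The monomials $z^U=\prod_{a\in U}z_a$ with $U$ admissible form a basis of the functions on $\mathcal Z$, and all other monomials vanish. We abbreviate $\tilde{\mathbb E}L(\mathbf x(\mathbf z))$ to $\tilde{\mathbb E}L$.

**Lemma 1.** *A pseudo-solution of order $r+1$, sparsity $K$ and amplitude $t$ gives $F_r\le\tilde{\mathbb E}L+Kp(t)$.*

*Proof.* The function $v_i=1-\sum_{a\in V_i}z_a$ equals its own square on $\mathcal Z$, so

$$P(\mathbf x(\mathbf z))=Kp(t)-p(t)\sum_iv_i^2 .$$

Let $\gamma>\tilde{\mathbb E}L+Kp(t)$. Then $\tilde{\mathbb E}(F-\gamma)<0$. Since $\tilde{\mathbb E}L\ge0$, we also have $\gamma>Kp(t)$. The right-hand side of (2) is therefore a sum of squares of polynomials of degree at most $r+1$ on $\mathcal Z$, and $\tilde{\mathbb E}$ is nonnegative on it. Hence (2) cannot hold. □

The proof uses (2) only at the points $\mathbf x(\mathbf z)$. All our amplitudes will be at most $\|\mathbf b\|$, so the lower bounds survive big-M constraints $\|\mathbf x_k\|\le R$ with $R\ge\|\mathbf b\|$.

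## 3 A certificate of global optimality

Coherence tests for the optimality of sparse approximations appear in [10], and part (a) of Theorem 3 is a group version of known results [27]. The next lemma yields optimality and its certificate from a single identity.

**Lemma 2.** *Let $p$ satisfy (P1) and equal $\bar p>0$ on $[\xi,\infty)$, where $\xi>0$. Let $\hat{\mathbf x}$ have group support $S$ and residual $\hat{\mathbf e}=\mathbf b-A\hat{\mathbf x}$, with $A_k^T\hat{\mathbf e}=0$ for $k\in S$. Put $\tau=\max_k\|A_k^T\hat{\mathbf e}\|$ and $\Gamma=F(\hat{\mathbf x})+|S|\bar p$. Suppose that $\alpha>0$ and $\mu\ge0$ satisfy $\|A\mathbf h\|^2\ge\alpha\|\mathbf h\|^2-\mu\|\mathbf h\|_{2,1}^2$ for all $\mathbf h$, and that*

$$\mu\Gamma\le\min\Big\{\frac{\alpha\bar p}2,\frac{\bar p^2}{\xi^2}\Big\},\qquad\tau\le\min\Big\{\sqrt{\alpha\bar p},\frac{\bar p}{2\xi}\Big\},\qquad\min_{k\in S}\|\hat{\mathbf x}_k\|\ge\xi+2\sqrt{\bar p/\alpha}. \tag{3}$$

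*Then $\hat{\mathbf x}$ is a global minimizer. If (3) holds with $\alpha=1$ and $\mu=\mu_A$, then $\min F\ge F(\hat{\mathbf x})$ has a certificate of order two.*

*Proof.* Put $\mathbf h=\mathbf x-\hat{\mathbf x}$, $t_k=\|\mathbf h_k\|$ and $w_k=p(\|\mathbf x_k\|)+\bar p\,1_{k\in S}$. If $w_k=0$, then $t_k=0$, and we set $t_k^2/w_k=0$. Define

$$R_1=\tfrac12\big(\|A\mathbf h\|^2-\alpha\|\mathbf h\|^2+\mu\|\mathbf h\|_{2,1}^2\big),\qquad R_2=\frac\mu2\sum_{k<l}\Big(\frac{w_lt_k^2}{w_k}+\frac{w_kt_l^2}{w_l}-2t_kt_l\Big),$$

$$\varphi_k=\frac{\alpha t_k^2}2-\frac{\mu\Gamma t_k^2}{2w_k}-\langle A_k^T\hat{\mathbf e},\mathbf h_k\rangle+p(\|\mathbf x_k\|)-p(\|\hat{\mathbf x}_k\|).$$

Since $\sum_kw_k=P+|S|\bar p$, expansion gives

$$F-F(\hat{\mathbf x})=R_1+R_2+\sum_k\varphi_k+\big(F(\hat{\mathbf x})-P\big)\,\frac\mu2\sum_k\frac{t_k^2}{w_k}. \tag{4}$$

The term $R_1$ and each summand of $R_2$ are nonnegative. We check that $\varphi_k\ge0$ in three cases.

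- If $k\notin S$ and $t_k\le\xi$, concavity gives $p(t_k)\ge\bar pt_k/\xi$. Hence $\varphi_k\ge t_k\big(\bar p/\xi-\tau-\mu\Gamma\xi/(2\bar p)\big)\ge0$.
- If $k\notin S$ and $t_k>\xi$, then $\varphi_k\ge\alpha t_k^2/4-\tau t_k+\bar p\ge0$.
- If $k\in S$, then $\varphi_k\ge\alpha t_k^2/4+p(\|\mathbf x_k\|)-\bar p$. Either $\|\mathbf x_k\|\ge\xi$ or $t_k\ge2\sqrt{\bar p/\alpha}$, and both give $\varphi_k\ge0$.

Thus (4) excludes $F(\mathbf x)<F(\hat{\mathbf x})$. When $\alpha=1$ and $\mu=\mu_A$,

$$2R_1=\sum_{k,l}\big(\langle\mathbf h_k,(A_k^TA_l-1_{k=l}I)\mathbf h_l\rangle+\mu_At_kt_l\big)$$

is a sum of nonnegative functions of at most two groups. Each such function is a square, so (4) has the form (2) with $r=2$. □

With $\mu=\mu_A$, the conditions (3) involve only the data and can be checked in polynomial time.

**Theorem 3.** *Let (A1) and (P3) hold with $\beta\ge C\lambda$, and put $s_\lambda=s+\sigma^2/\lambda^2$. The following hold whp, with constants depending only on $p_0$.*

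*(a) If $s_\lambda\le c\,n/\log m$, then $\mathbf x^o$ is a global minimizer of (1).*

*(b) If $s_\lambda\le c\sqrt{n/\log m}$, then its optimality has a certificate of order two.*

*Proof.* Apply Lemma 2 to $\mathbf x^o$. Here $\xi$ and $\sqrt{\bar p}$ are fixed multiples of $\lambda$. In both cases $s_\lambda\vartheta^2\le c$, so $\sigma\vartheta\le\sqrt c\,\lambda$. By (E3), the last two conditions in (3) hold, and $\Gamma\le\sigma^2+2s\bar p=O(\lambda^2s_\lambda)$. The first condition therefore holds when $\mu s_\lambda$ is small. Take $\mu=C\vartheta^2$ from (E2) for (a), and $\mu=\mu_A\le C\vartheta$ from (E1) for (b). □

## 4 Our constructions

We construct sparse pseudo-solutions that fit $\mathbf b$ almost exactly. Both constructions use only the first column of each group, so the group size plays no role in this section.

### 4.1 Sampling a true distribution

If the columns could be chosen freely, we could draw $K$ Gaussian vectors conditioned to sum to $\mathbf b$. For $K$ near $\sqrt n$, any few of them look almost independent. We transfer these low-order marginals to the given columns, one section at a time. Subsampling of relaxations was studied in a different setting in [2]. Our argument uses a Schur complement.

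Let $\pi$ be a probability with full support on a finite set $\Omega$, and let $\nu$ be a probability on $\Omega^K$. For $S\subset[K]$, let $g_S$ be the density of the $S$-marginal of $\nu$ with respect to $\pi^S$. Take $K$ sections of size $M$, and give each $a\in V$ an independent label $\omega_a\sim\pi$. For an admissible $U$ that occupies the sections in $S$, define

$$\tilde{\mathbb E}_0z^U=M^{-|U|}g_S(\omega_U).$$

For $f=\sum_Uc_Uz^U$, put $\|f\|^2=\sum_Uc_U^2M^{-|U|}$. Let $N$ be the number of subsets of $[K]$ with at most $r$ elements.

**Lemma 4.** *Suppose that $g_S\le\Theta$ whenever $|S|\le2r$, and let $0<\zeta<1$. Except with probability*

$$2KN(|\Omega|+M)^r\exp\Big(-\frac{M\zeta^4}{128K^4N^4\Theta^4}\Big), \tag{5}$$

*we have $\tilde{\mathbb E}_0f^2\ge-\zeta\|f\|^2$ for all $f$ of degree at most $r$.*

*Proof.* At stage $i$, coordinates $1,\dots,i$ carry the uniform measures on their labelled sections, and the other coordinates carry $\pi$. Consider families $f=(f_S)_{|S|\le r}$, where $f_S$ depends on the coordinates in $S$. Put

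$$\mathcal Q_i(f)=\sum_{S,T}\int f_Sf_T\,g_{S\cup T},\qquad\|f\|^2=\sum_S\int f_S^2 ,$$

where the integrals use the product measure of stage $i$. Then $\mathcal Q_0(f)=\mathbb E_\nu(\sum_Sf_S)^2\ge0$, and $\mathcal Q_K$ is the form $\tilde{\mathbb E}_0f^2$. We show by induction that $\mathcal Q_i\ge-\zeta_i\|\cdot\|^2$, where $\zeta_i=i\zeta/K$.

Condition on the labels of the first $i-1$ sections. Let $f_0$ collect the components with $i\notin S$. Let $f_1(\omega)$ collect the others, with coordinate $i$ fixed at $\omega$. Then

$$\mathcal Q_{i-1}(f)=\langle f_0,X_0f_0\rangle+\int\Big(2\langle X_1(\omega)f_0,f_1(\omega)\rangle+\langle f_1(\omega),X_2(\omega)f_1(\omega)\rangle\Big)d\pi(\omega).$$

The form $\mathcal Q_i$ has the same operators, with the integral replaced by an average over section $i$. The Cauchy–Schwarz inequality gives $\|X_1(\omega)\|\le N\Theta$.

Taking $f_0=0$ and $f_1$ supported at one point shows that $X_2(\omega)\succeq-\zeta_{i-1}I$ for every $\omega$. Put $\zeta'=\zeta_{i-1}+\zeta/(2K)$ and

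$$\Phi(\omega)=X_1(\omega)^T\big(X_2(\omega)+\zeta'I\big)^{-1}X_1(\omega).$$

Then $0\preceq\Phi\preceq RI$ with $R=2KN^2\Theta^2/\zeta$. Minimizing $\mathcal Q_{i-1}+\zeta'\|\cdot\|^2$ over $f_1$ yields $X_0+\zeta'I\succeq\mathbb E_\pi\Phi$.

Let $\bar\Phi$ be the average of $\Phi$ over the labels of section $i$. The matrix Hoeffding inequality [22] gives

$$\mathbb P\big(\|\bar\Phi-\mathbb E_\pi\Phi\|>u\big)\le2N(|\Omega|+M)^r e^{-Mu^2/(8R^2)} ,$$

since $N(|\Omega|+M)^r$ bounds the dimension. Take $u=\zeta/(2K)$. Outside this event, $X_0+\zeta_iI\succeq\bar\Phi$, and completing the square gives $\mathcal Q_i\ge-\zeta_i\|\cdot\|^2$. A union bound over $i$ proves (5). □

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $Cr^2\log n\le\log m\le n/4$, and let $\mathbf b\ne0$ be independent of the Gaussian columns of some $m/2$ groups. Then whp there is a pseudo-solution of order $r$ and amplitude $\|\mathbf b\|$ with*

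$$K=\Big\lceil Cr\sqrt{n/\log m}\Big\rceil,\qquad\tilde{\mathbb E}L\le m^{-1/200}\|\mathbf b\|^2 .$$

*Proof.* Condition on $\mathbf b$ and scale it to unit norm. For large $n$ we have $4r\le K<n$, so $K,N\le n^r\le m^{1/C}$.

*Step 1: a true distribution.* Take $K$ independent $\mathcal N(0,I/n)$ vectors and condition their sum to equal $\mathbf b$. The resulting vectors can be written as $\mathbf y_i=\mathbf g_i-\bar{\mathbf g}+\mathbf b/K$, where the $\mathbf g_i$ are independent $\mathcal N(0,I/n)$ with average $\bar{\mathbf g}$. Hence, with probability at least $1/2$, the Gram matrix of $\mathbf b,\mathbf y_1,\dots,\mathbf y_K$ is entrywise within

$$\epsilon_1=1/K+C_0\sqrt{\log n/n}$$

of the identity, where $C_0$ is absolute. Condition on this event as well, and call the resulting law $\nu$.

Before the second conditioning, any $u\le2r$ of the vectors, with sum $\mathbf y$, have density

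$$\Big(\frac K{K-u}\Big)^{n/2}\exp\Big(\frac n{2K}-\frac{n\|\mathbf b-\mathbf y\|^2}{2(K-u)}\Big)\le\exp\Big(\frac{n\,(u+1-\|\mathbf b-\mathbf y\|^2)}{2(K-u)}\Big)$$

relative to independent Gaussians. On the Gram event, $\|\mathbf b-\mathbf y\|^2\ge u+1-(u+1)^2\epsilon_1$. For large $C$, the marginal densities of $\nu$ are therefore at most

$$2\exp\big(9r^2n\epsilon_1/K\big)\le2\exp\big((9C^{-2}+9C_0C^{-3/2})\log m\big)\le m^{1/100}\triangleq\Theta .$$

*Step 2: sampling.* Put $\eta=m^{-1/100}$. Round each point of the ball of radius 2 to an $(\eta/K)$-net of that ball, and send all other points to one net point. Let $\Omega$ consist of the values that have positive Gaussian probability, so $\log|\Omega|=O(n\log m)$. Rounding averages the densities and preserves the bound $\Theta$.

Form $K$ sections of size $M=\lfloor\sqrt m\rfloor$, and label each group by its rounded first column. Apply Lemma 4 with $\zeta=\eta/N^3$. For large $C$, the exponential factor in (5) is at most $\exp(-m^{0.4})$ and the prefactor is at most $\exp(m^{0.1})$. Thus the conclusion of the lemma holds whp.

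The random variable $\tilde{\mathbb E}_0\|\sum_az_a\omega_a-\mathbf b\|^2$ has mean $\mathbb E_\nu\|\sum_i\omega_i-\mathbf b\|^2\le\eta^2$. Changing one of the $KM$ labels changes it by $O(K\Theta/M)$. By the bounded differences inequality, it is at most $2\eta$ whp.

*Step 3: exact positivity.* Let $\mathbb E_1$ be the true expectation obtained by choosing one of the $N$ sets $S$ uniformly and activating one uniform element of each section in $S$. Put $h_S=\sum_{T\subset S}f_T$, so that $\mathbb E_1f^2=N^{-1}\sum_S\int h_S^2$. Inclusion–exclusion gives $f_S=\sum_{T\subset S}(-1)^{|S\setminus T|}h_T$. Therefore

$$\|f\|^2\le2^rN^2\,\mathbb E_1f^2\le N^3\,\mathbb E_1f^2 .$$

It follows that $\tilde{\mathbb E}=(1-\eta)\tilde{\mathbb E}_0+\eta\mathbb E_1$ is nonnegative on squares. Its squared residual with the rounded columns is at most $2\eta+\eta(2r+1)^2$.

Whp all the columns used have norm at most 2, since $me^{-n/2}\to0$. The Cauchy–Schwarz inequality over the sections then bounds the pseudo-expected squared rounding error by $\eta^2$. Hence $\tilde{\mathbb E}L=O(r^2\eta)$, which is at most $m^{-1/200}$ for large $n$. □

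### 4.2 Product weights in polynomial dimension

Theorem 5 needs a higher power of $n$ as the order grows. We now remove this requirement, at the price of a larger sparsity.

The starting point is a product of pair weights, as in Kirkwood's superposition approximation [13]. We expand the moment matrix into patterns and bound their norms, following the general approach of [18, 3, 9]. Extensions of high-rank covariances on the hypercube appear in [14]. As with the first moments proposed for planted clique [3], the simplest weights need a correction. Here one extra factor on triples suffices.

Fix $r\ge1$ and $\varepsilon\in(0,1/4]$, and let $\kappa>0$ be small. Set

$$K=\lceil n^{1-\kappa}\rceil,\quad M=\lfloor n^\varepsilon\rfloor,\quad D=KM,\quad\rho=\frac1{2M},\quad\Lambda=\frac n{\rho D}=\frac{2n}K,\quad\delta=\Lambda^{-2},\quad\theta=1-\delta .$$

Let $V$ consist of $K$ sections of size $M$. Put $E_{ab}=1$ if $a$ and $b$ share a section, and $E_{ab}=0$ otherwise. Let $Y\in\mathbb R^{n\times D}$ have independent columns $\mathbf y_a\sim\mathcal N(0,I/n)$, and define

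$$G=Y^TY,\qquad J=-\theta\Lambda G,\qquad\Delta=\rho J=-\theta(n/D)G .$$

For admissible $U$, set $\tilde{\mathbb E}z^U=\rho^{|U|}w(U)$, where

$$w(U)=\prod_{\{a,b\}\subset U}(1+J_{ab})\prod_{a\in U}\ \prod_{\{b,c\}\subset U\setminus\{a\}}\Big(1+\frac{\theta J_{bc}}{\rho D}\Big). \tag{6}$$

We call the two kinds of factors *edges* and *triples*. The *kernel* of a factor $1+\phi$ is $\phi$.

A quantity is *mild* if it is $O(n^{C\kappa})$, and *small* if it is $O(n^{-\varepsilon/2+C\kappa})$, where $C$ depends only on $r$. Write $\circ$ for the entrywise product. The following hold whp.

(G1). $|G_{ab}-1_{a=b}|\le C\sqrt{\log n/n}$. Row sums then give $\|E\circ G\|\le2$ and $\|G\circ G\circ G\|\le2$.

(G2). $\|(n/D)YY^T-I\|\le C\sqrt{n/D}$ and $\|Y\Pi\|\le2$, where $\Pi=E/M$ is a projection of rank $K$.

(G3). The matrix $W$ with columns $\mathrm{vec}(\mathbf y_a\mathbf y_a^T-I/n)$ satisfies $\|W\|\le\log n$.

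The first two are standard Gaussian bounds. For (G3), independent positive semidefinite matrices $T_a$ of dimension $n^2$ satisfy [23]

$$\mathbb E\Big\|\sum_aT_a\Big\|\le2\Big\|\sum_a\mathbb ET_a\Big\|+C\log n\cdot\mathbb E\max_a\|T_a\| .$$

The columns of $W$ have covariance of norm $2/n^2$, and their largest squared norm has bounded mean. Hence $\mathbb E\|W\|^2=O(\log n)$, and Markov's inequality applies.

We record three consequences:

$$\|\Delta\|\le2,\qquad J^2\preceq(2\Lambda/\rho)G,\qquad\max_{a\ne b}|J_{ab}|\le n^{-1/2}\cdot\text{mild}. \tag{7}$$

In particular, $w(U)-1$ is small when $|U|\le2r$.

**Lemma 6.** *If $\kappa$ is small enough in terms of $r$ and $\varepsilon$, then whp $\tilde{\mathbb E}f^2\ge0$ for all $f$ of degree at most $r$.*

*Proof. Step 1: change of basis.* For admissible $S,T$ of size at most $r$, put

$$R[S,T]=\frac{\tilde{\mathbb E}z^Sz^T}{\tilde{\mathbb E}z^S\,\tilde{\mathbb E}z^T},\qquad Z[S,T]=\rho^{(|S|+|T|)/2}\sum_{S'\subset S,\,T'\subset T}(-1)^{|S\setminus S'|+|T\setminus T'|}R[S',T'].$$

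The matrix $Z$ is congruent to the moment matrix, so it suffices to show $Z\succeq0$.

The entry $R[S,T]$ vanishes unless $S\cup T$ is admissible. In that case, with $O=S\cap T$, it equals $\rho^{-|O|}w(O)^{-1}$ times the product of those factors of $w(S\cup T)$ that meet both $S\setminus O$ and $T\setminus O$.

Regard the elements of $S$ as left vertices and those of $T$ as right vertices. A left and a right vertex *collide* if they share a section. Colliding pairs form a matching. Expand the products in $R[S',T']$, fix $O=S'\cap T'$ and the set $H$ of selected kernels, and sum over the remaining choices of $S',T'$. A non-colliding vertex untouched by $H$ contributes zero. A colliding pair outside $O$ cannot have both vertices present. It contributes $-1-1+1=-1$ if $H$ touches neither vertex, and also $-1$ if $H$ touches one. Thus

$$Z[S,T]=\rho^{(|S|+|T|)/2}\sum_{O,H}\rho^{-|O|}w(O)^{-1}(-1)^{j}\prod_{\phi\in H}\phi, \tag{8}$$

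where $j$ counts the colliding pairs outside $O\subset S\cap T$. Each member of $H$ meets both sides outside $O$. Moreover, $H$ covers all non-colliding vertices and touches at most one vertex of each colliding pair outside $O$.

Pass to ordered tuples. Then (8) is a sum of $O_r(1)$ *patterns*. A pattern assigns the factor $\sqrt\rho$ to each vertex and consists of four kinds of pieces:

- identity pairs, with kernel $1_{a=b}/\rho$;
- collision pairs, with kernel $-E_{ab}$;
- edges;
- triples.

It also carries the factor $w(O)^{-1}$, and a factor $1-E_{ab}$ for each left–right pair that is neither an identity pair nor a collision pair. To bound its norm, we may extend it in any way to inadmissible tuples.

*Step 2: the cost of adding a piece.* We build each pattern piece by piece, starting with its identity pairs, which are identity tensor factors. Besides multiplicativity under tensor products, we use two forms of Schur's product inequality. Multiplying entries by $\langle v_{\rm row},v'_{\rm col}\rangle$ multiplies the norm by at most $\max\|v\|\max\|v'\|$. Appending a new index through a vector that depends only on the row, or only on the column, multiplies the norm by at most the largest length of that vector.

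An edge with two new vertices costs $\|\Delta\|\le2$. With one new vertex it costs $O(\sqrt\Lambda)$ by (7), and with none it costs at most $2\Lambda$. A collision pair or a factor $E_{ab}$ costs at most 1. A factor $1-E_{ab}$ or $w(O)^{-1}$ costs at most 2.

Consider a triple with kernel $\theta J_{bc}/(\rho D)$ and third vertex $a$. If $b,c$ lie on opposite sides outside $O$, the triple is an edge divided by $\rho D$, with possibly one free vertex of cost $\sqrt{\rho D}$. Its cost is small. Otherwise the kernel depends on one side only, and it is at most $n^{-3/2}\cdot\text{mild}$ for $b\ne c$. Each new vertex costs at most $\sqrt{\rho D}\le\sqrt n$. The triple is then mild if all three vertices are new, and small otherwise.

All costs are therefore mild. A pattern is small as soon as one step, or one configuration added first, is small.

*Step 3: only matchings remain.* A triple that shares a vertex with another piece is small, because we can add that piece first. Hence only isolated triples with $a$ on one side and $b,c$ on the other need further attention. The following configurations and their transposes are also small.

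(i) *A collision pair and an edge with a common vertex.* The Gram matrix is $\rho^3M\,E\circ J^2\preceq\rho\Lambda\,E\circ G$, so the norm is at most $\sqrt{2\rho\Lambda}$.

(ii) *A star with three edges.* The Gram matrix is $\rho^4J^2\circ J^2\circ J^2\preceq8\rho\Lambda^3\,G\circ G\circ G$, so the norm is at most $4\sqrt{\rho\Lambda^3}$.

(iii) *A path with three edges.* The matrix with entries $\Delta_{ab}\Delta_{a'b'}J_{ab'}1_{a\ne b'}$ equals

$$(I\otimes\Delta)\,\mathrm{diag}(J_{ab'}1_{a\ne b'})\,(\Delta\otimes I),$$

which is small by (7).

Every connected bipartite graph with at least three edges contains (ii) or (iii). In the remaining patterns, each component is therefore a single pair, a single edge, a star with two edges, or an isolated triple as above.

Add together the patterns that differ only by exchanging two-edge stars with the triples on the same vertices. Each such component then has kernel

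$$J_{ab}J_{ac}+\frac{\theta J_{bc}}{\rho D}=\theta^2\Lambda^2\big\langle\mathbf y_a\mathbf y_a^T-I/n,\ \mathbf y_b\mathbf y_c^T\big\rangle .$$

With its vertex factors, this component has norm at most

$$\rho^{3/2}\Lambda^2\|W\|\,\|Y\|^2\le2\sqrt\rho\,\Lambda\log n,$$

which is small. This cancellation is the purpose of the triples in (6).

The remaining patterns are perfect matchings. In them we may replace $w(O)^{-1}$ by 1 with small error. We may also remove the factors $1-E_{ab'}$, as we now check. If $a$ or $b'$ belongs to an identity or collision pair, the factor already equals 1 on admissible tuples. Expand the other factors. Any term containing some $E_{ab'}$ contains either $E\circ\Delta$ or

$$(I\otimes\Delta)\,\mathrm{diag}(E_{ab'})\,(\Delta\otimes I).$$

The first has norm at most $2n/D$. The second has norm $O(\sqrt{n/D})$, because by (G1) and (G2) this bounds the restriction of $\Delta$ to the columns of one section. Both are small.

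*Step 4: the main term.* Let $\Psi=I-\rho E+\Delta$. Up to a small error in operator norm, $Z$ is block diagonal, and its entry at sets $S,T$ of equal size $k$ is the permanent of $\Psi[S,T]$. This block is a compression of $\Psi^{\otimes k}$ to orthonormal symmetric tensors.

For a unit vector $v$, (G2) gives $(n/D)\|Yv\|^2\le\|v-\Pi v\|^2+\text{small}$. Since $\rho E=\Pi/2$, it follows that $\Psi\succeq(\delta/2)I$. Hence

$$Z\succeq\big((\delta/2)^r-\text{small}\big)I .$$

The right-hand side is positive for small $\kappa$ and large $n$. □

**Theorem 7.** *For fixed $r\ge1$ and $\varepsilon\in(0,1/4]$ there is $\kappa\in(0,1/4)$ with the following property. Let $\mathbf b\ne0$ be independent of the Gaussian columns of some $n^{1+\varepsilon}/2$ groups. Then whp, for every set $I_0$ of at most $n^{1+\varepsilon/2}$ groups, there is a pseudo-solution of order $r$ that avoids $I_0$ and satisfies*

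$$K=\lceil n^{1-\kappa}\rceil,\qquad t\le3\|\mathbf b\|\sqrt n/K,\qquad\tilde{\mathbb E}L\le Cn^{-\kappa}\|\mathbf b\|^2 .$$

*Proof.* Take the first columns of $D$ of these groups. Choose their signs so that their components $\xi_a$ along $\mathbf b$ are nonnegative, and let $A_V$ be the resulting matrix. The components orthogonal to $\mathbf b$ remain independent Gaussians. Append one independent row to them to form $Y$, and apply Lemma 6.

By (6), $\mathbf z$ has pseudo-mean $\rho\mathbf 1$ and pseudo-covariance

$$\rho\,(I-\rho E+\Delta-E\circ\Delta)\preceq\rho\,(I+\Delta+\text{small}\cdot I)\preceq2\rho I .$$

By (G2), the eigenvalues of $I+\Delta$ on the range of $G$ are at most $\delta+\text{small}$. Also $\operatorname{tr}G\le2D$ and $\|Y\mathbf 1\|^2=\|Y\Pi\mathbf 1\|^2\le4D$. Therefore $\tilde{\mathbb E}\|Y\mathbf z\|^2\le3\delta\rho D$.

Whp the parallel component $\sum_a\xi_az_a$ has pseudo-mean $(1+o(1))\rho D\sqrt{2/(\pi n)}$ and pseudo-variance at most $4\rho D/n$. Choose $t$ so that $t$ times this mean equals $\|\mathbf b\|$. Then $t\le3\|\mathbf b\|\sqrt n/K$ and

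$$\tilde{\mathbb E}L=O(t^2\delta\rho D)=O(n^{-\kappa}\|\mathbf b\|^2).$$

Finally, delete the variables in $I_0$. Restricting $\tilde{\mathbb E}$ to the other variables preserves positivity. Whp $\|A_V\|^2\le2D/n$ and all columns have squared norm at most 2. The deleted part of $A_V\mathbf z$ then has pseudo-expected squared norm at most

$$\rho^2(2D/n)|I_0|+4\rho|I_0|\le5\rho|I_0| .$$

For $\kappa<\varepsilon/6$ we have $|I_0|\le\delta D$, so the bound on the loss changes only by a constant factor. □

## 5 Limits of certification

Under (A1), the response $\mathbf b$ is independent of the columns of the inactive groups. Both constructions therefore apply.

### 5.1 The sample size for a certified oracle estimator

**Theorem 8.** *There are absolute constants $c,C$ with the following property. Let (A1) hold with $\|\mathbf x^*\|\le n\sigma$ and $s_\beta=s+\sigma^2/\beta^2\le cn/\log m$. Then whp:*

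*(a) Group MCP, with $\lambda$ a suitable constant multiple of $\beta$, has $\mathbf x^o$ as a global minimizer.*

*(b) If $n\ge Cs_\beta^2\log m$, this has a certificate of order two.*

*(c) If $m\ge n^{Cr^2}$ and $n\le c\,r^{-2}s_\beta^2\log m$, then $F_r<F(\mathbf x^o)$ simultaneously for every penalty satisfying (P1).*

*Proof.* Parts (a) and (b) follow from Theorem 3.

For (c), apply Theorem 5 at order $r+1$ and then Lemma 1. By (E3), $m^{-1/200}\|\mathbf b\|^2\le\sigma^2/8$ when $C$ is large. The pseudo-solution does not depend on the penalty, so whp

$$F_r\le Kp(\|\mathbf b\|)+\sigma^2/8\quad\text{for every }p,\qquad K=O\big(r\sqrt{n/\log m}\big). \tag{9}$$

Suppose that $F_r\ge F(\mathbf x^o)$ for some $p$. Then $\mathbf x^o$ is a global minimizer. By (E3), each active group of $\mathbf x^o$ is within $\beta/2$ of its true value and is therefore nonzero.

Move an active group $k$ toward the origin by a distance $u$. The loss changes by $O(u^2)$, because the residual is orthogonal to $A_k$. Optimality forces the left derivative of $p$ at $\|\mathbf x^o_k\|$ to vanish. By (P1), $p$ is bounded and attains its supremum $\bar p$ at each of these norms.

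Next, set the weakest true group to zero. Optimality and $\|A_k\|\le2$ give

$$\bar p\le\tfrac12\|A_k\mathbf x^o_k\|^2\le5\beta^2 .$$

Combining (E3) with (9), we obtain

$$\sigma^2/4+s\bar p\le F(\mathbf x^o)\le K\bar p+\sigma^2/8 .$$

Hence $\bar p>0$, $s\le K$ and $\sigma^2\le8K\bar p\le40K\beta^2$. Thus $s_\beta\le41K$, which contradicts the hypothesis of (c) when $c$ is small. □

For fixed $r\ge2$ and $m\ge n^{Cr^2}$, parts (b) and (c) match up to a constant, including the logarithmic factor.

### 5.2 The gap under standard tuning

**Theorem 9.** *Fix $r\ge1$ and $\varepsilon\in(0,1/4]$. Let (A1) and (P2) hold with*

$$n^{1+\varepsilon}\le m\le n^{O(1)},\qquad\|\mathbf x^*\|\le\sigma n^{o(1)},\qquad s\vartheta^2\le c,\qquad\lambda=C_1\sigma\vartheta,$$

*where $C_1\ge C$ is fixed and $c,C$ depend only on $p_0$. Then whp*

$$F_r=o(\sigma^2),\qquad\min F\ge\sigma^2/8 .$$

*Proof.* Theorem 7 gives $\tilde{\mathbb E}L\le\sigma^2n^{-\kappa+o(1)}$. By (P2),

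$$Kp(t)=O\big(K\lambda^2+K\lambda^{2-q}t^q\big)\le\sigma^2n^{-(1-q)\kappa+o(1)} .$$

Lemma 1 proves the first claim.

For the second, suppose that $F(\mathbf x)<\sigma^2/8$ and put $\mathbf h=\mathbf x-\mathbf x^*$. Then $\|A\mathbf h-\mathbf e\|\le\sigma/2$, so $\|A\mathbf h\|\le2\sigma$ and $\langle\mathbf e,A\mathbf h\rangle\ge\sigma^2/3$.

Concavity gives $p(t)\ge p_0(1)\lambda\min(t,\lambda)$. Outside the true support, at most $O(\sigma^2/\lambda^2)$ groups of $\mathbf h$ therefore have norm above $\lambda$, and the other norms sum to $O(\sigma^2/\lambda)$. The Cauchy–Schwarz inequality yields

$$\vartheta\|\mathbf h\|_{2,1}\le\eta\,(\|\mathbf h\|+\sigma),$$

where $\eta$ can be made arbitrarily small through $c$ and $C$. Now (E2) gives $\|\mathbf h\|=O(\sigma)$, and (E3) gives $\langle\mathbf e,A\mathbf h\rangle=O(\eta\sigma^2)$. This is a contradiction for small $\eta$. □

### 5.3 Branch and bound

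Consider best group subset selection, where $p(t)=\lambda^21_{t>0}$. A branching step either excludes a group, setting it to zero, or includes it, replacing its penalty by the constant $\lambda^2$. A tree proves $\min F\ge\gamma$ at order $r$ if the problem at every leaf has a certificate (2).

**Corollary 10.** *Under the assumptions of Theorem 9, whp every tree that proves $\min F\ge\sigma^2/8$ at order $r$ has $e^{\Omega(n)}$ leaves, whatever the branching rule. In particular, this holds for every tree that proves global optimality.*

*Proof.* Put $Q=\lfloor n^{1+\varepsilon/2}\rfloor$ and $j=\lfloor\sigma^2/(16\lambda^2)\rfloor\asymp n/\log n$. Consider a node of depth less than $Q$ with fewer than $j$ inclusions. Theorem 7 gives a pseudo-solution that avoids all groups branched on. The proof of Lemma 1 bounds the certifiable value at this node by

$$j\lambda^2+o(\sigma^2)<\sigma^2/8 .$$

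Hence every leaf has depth at least $Q$ or at least $j$ inclusions.

Read each binary string of length $Q$ with exactly $j$ ones, followed by zeros, as a sequence of branching decisions in which a one means inclusion. The path to the leaf that it reaches determines the string. The number of leaves is therefore at least

$$\binom Qj\ge(Q/j)^j=e^{\Omega(n)} .$$

The last assertion follows from $\min F\ge\sigma^2/8$. □

## 6 Conclusion

For concave group penalties under a Gaussian design, the oracle estimator can be made globally optimal at $n\asymp s_\beta\log m$. When $m$ is a sufficiently large power of $n$ and $\|\mathbf x^*\|\le n\sigma$, a sum-of-squares proof of fixed order requires $n\asymp s_\beta^2\log m$. No choice of concave penalty avoids this, and a coherence test attains it. Under the standard tuning of Theorem 9, every fixed order gives a negligible bound in every polynomial dimension $m\ge n^{1+\varepsilon}$.

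Three questions remain open. We have not located the exact threshold for $n^{1+\varepsilon}\le m<n^{Cr^2}$. Our matching certificate assumes groups of size at most $\log m$. Finally, the lower bounds apply to certificates of the form (2) and to trees built from them, and they do not exclude every polynomial-time algorithm.
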